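# Reference Points and the Stability of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks when an agent whose reference point is her expectation learns to hold rational expectations. For a general class of theories, learning converges to personal equilibrium in every Markov environment if and only if reference-dependent utility is the local utility function of the recursive preferences by which the agent values the future. The model of Kőszegi and Rabin fails this test. Even in static problems it is stable only if gain-loss utility is piecewise linear: with any diminishing sensitivity, the reference point can mimic an arbitrary dynamical system. In the linear static case, learning with rare mistakes selects the maximizer of a rank-dependent utility.

Keywords: reference points, personal equilibrium, learning, recursive preferences

JEL Nos: D81, D83, D91

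## 1. Introduction

Much of the economics of loss aversion rests on the proposal of Kőszegi and Rabin (2006) that an agent compares what she gets with what she expected. Her expectations depend on her own behavior, so the model is closed by requiring them to be correct. The result is called a personal equilibrium. The natural defense of this requirement is that expectations are learned, and Glimcher (2011) has connected the theory with accounts of learning in neuroscience.

Beggs (2015, 2022) investigated this connection. He showed that reinforcement learning with a non-linear gain-loss function leads to recursive preferences in the sense of Epstein and Zin (1989). His limiting preferences, however, are not those of Kőszegi and Rabin. Two questions therefore remain. Which theories of reference points can be justified by learning? And is the appearance of recursive preferences peculiar to the rule he studied?

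This paper answers both for an agent whose expectations are an average of her experience. A theory consists of a utility function, which ranks actions given the reference lottery, and a valuation, which says what it is worth to face a lottery that is expected. No functional form is imposed on either. The main theorem shows that learning converges to personal equilibrium in every Markov environment if and only if the first is the local utility function of the second, in the sense of Machina (1982). Equivalently, any plan that maximizes her recursive utility must be one she is willing to carry out. If this condition fails anywhere, there is a stationary environment in which her expectations can cycle for ever. Beggs's preferences satisfy the condition. Those of Kőszegi and Rabin do not, however slight their loss aversion.

Static problems might be thought safe, and for the Kőszegi-Rabin model the paper establishes a dichotomy. If gain-loss utility is piecewise linear, learning always converges to a pure personal equilibrium. If it is not, then for any dynamical system there is a fixed finite menu on which the reference point tracks that system with probability 1. The second case includes the power function of Tversky and Kahneman (1992). In the first case learning also gives a way of selecting among equilibria, and the selection can differ from the one Kőszegi and Rabin proposed.

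Apart from Beggs's, the closest work is in decision theory. Masatlioglu and Raymond (2016) show that an agent with linear gain-loss utility who can commit to her choice has rank-dependent preferences. Here there is no commitment, and a different weighting function emerges. Gul and Pesendorfer (2006) show that choices in personal equilibrium can be intransitive. Sarver (2012, 2018) studies agents who choose their reference points or risk attitudes optimally. These papers do not study learning.

On the learning side, DellaVigna and LiCalzi (2001) analyze an adaptive scalar aspiration level. Liang et al. (2026) study fictitious play between players who do not maximize expected utility, and find a cycle in a $2\times3$ game. The preprint *Coarse Learning in Markov Decision Problems* (2026) gives a sufficient condition for convergence when an agent pools her options into classes. The characterization and the dichotomy given here appear to be new. The sources of particular techniques are noted where they are used.

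Section 2 recalls the two existing models and Section 3 sets out a framework covering both kinds of preferences. Section 4 treats static problems. Section 5 contains the main theorem, and Section 6 allows for errors. Section 7 considers selection among equilibria and Section 8 concludes. Proofs are in the Appendix.

## 2. Background

In the model of Kőszegi and Rabin (2006, 2007), an agent who expects the lottery $G$ and receives the lottery $F$ has utility

$$U(F|G)=\iint\big(x+\mu(x-r)\big)\,dF(x)\,dG(r),\tag{1}$$

where payoffs are measured in units of consumption utility.

**Assumption 1** *The function $\mu$ is continuous and strictly increasing, with $\mu(0)=0$. It is concave on $[0,\infty)$ and convex on $(-\infty,0]$, and $\liminf_{h\downarrow0}-(\mu(h)+\mu(-h))/h>0$.*

The last condition is loss aversion for small stakes. The function $\mu$ will be called *linear* if for some $\eta>0$ and $\lambda>1$

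$$\mu(z)=\begin{cases}\eta z&z\ge0\\ \eta\lambda z&z<0.\end{cases}\tag{2}$$

Otherwise it displays *diminishing sensitivity*.

In Beggs (2015) the agent holds a value $V_t(s)$ for each state. On receiving $x_t$ and moving from $s_t$ to $s_{t+1}$, she sets

$$V_{t+1}(s_t)=V_t(s_t)+\alpha_t\Phi\big(x_t+\beta V_t(s_{t+1})-V_t(s_t)\big).\tag{3}$$

In the limit $\Phi$ does two jobs. The value of a state is the level at which expected gains are zero, and the best action is the one that maximizes expected gains. In (1) these jobs are separate. Actions are ranked by $U(\cdot|G)$ with $G$ fixed, while a situation in which $G$ is both expected and received is worth $U(G|G)$. Stability turns out to depend on how the two are related.

## 3. General Model

An *outcome* is a pair $e=(x,v)\in\mathbb R^2$, consisting of a current payoff and the value of the next state. Lotteries have finite support, and $[e]$ is the lottery giving $e$ for sure. The Wasserstein distance $d$ between two lotteries is the least expected distance between outcomes under any coupling.

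A *theory* is a pair $(u,C)$. Here $u(e|G)$ is the utility of $e$ when $G$ is expected, and $C(G)$ is the value of facing $G$ when it is expected. Write $U(F|G)=\int u(e|G)\,dF(e)$.

**Assumption 2**

*(i) On bounded sets of outcomes, $u$ is Lipschitz in $(e,G)$ and $C$ is Lipschitz in $G$.*

*(ii) On each bounded set there is $k>0$ such that, for $h>0$, $u(x,v+h|G)-u(x,v|G)\ge kh$, and moving probability $q$ from $(x,v)$ to $(x,v+h)$ raises $C$ by at least $kqh$.*

*(iii) For some $\beta\in(0,1)$, adding $h>0$ to $v$ in every outcome raises $C$ by at most $\beta h$.*

*(iv) For each $v$, $C([(x,v)])\to\pm\infty$ as $x\to\pm\infty$.*

Kinks are allowed. The following theories all satisfy Assumption 2. In them $y=x+\beta v$, and $\mu$ is Lipschitz and satisfies Assumption 1.

**Example 1** *Beggs.* The slopes of $\Phi$ lie between two positive constants and $\Phi(0)=0$. The value $C(G)$ solves $E_G\Phi(y-C)=0$, and $u=\Phi(y-C(G))$. This $C$ belongs to the class of Chew (1989). A piecewise-linear $\Phi$ gives the disappointment aversion of Gul (1991).

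**Example 2** *Optimal anticipation* (Sarver (2012)). Here $C(G)=\max_r\{r+E_G\Phi(y-r)\}$, and $u=r+\Phi(y-r)$ at the maximizing $r$. The function $\Phi$ is $C^2$, with $\Phi'>0>\Phi''$, $\Phi(0)=0$ and $\Phi'(0)=1$.

**Example 3** *Kőszegi-Rabin.* Here $u=x+\int\mu(x-x')\,dG(x',v')+\beta v$ and $C(G)=U(G|G)$.

**Example 4** *The mean as reference point* (Bell (1985), Loomes and Sugden (1986)). Here $u=x+\mu(x-E_Gx')+\beta v$ and $C(G)=U(G|G)$.

An *environment* has the following features:

- There is a finite set of states $S$, with finitely many actions in each.
- Action $a$ in state $s$ yields an *experience* $(x,s')$, a payoff and a next state. It is drawn from a distribution $p^a_s$ with finite support.
- Under every deterministic stationary policy the states form an irreducible Markov chain.

An *expectation* $\sigma$ specifies for each $s$ a distribution $\sigma_s$ over the experiences possible there. It is a *plan* if each $\sigma_s$ is a mixture of the $p_s^a$. For $V\in\mathbb R^S$ let $\sigma_s\langle V\rangle$ be the distribution of $(x,V(s'))$ under $\sigma_s$. The values $V^\sigma$ solve

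$$V(s)=C(\sigma_s\langle V\rangle),\qquad s\in S.\tag{4}$$

By Blackwell's conditions the right-hand side is a monotone contraction. Hence $V^\sigma$ is unique, bounded and Lipschitz in $\sigma$. A plan is *optimal* if it maximizes $V^\sigma(s)$ over plans in every state. One exists, since maximizing the right-hand side of (4) over plans again gives a monotone contraction.

The reference lottery in state $s$ is $G_s(\sigma)=\sigma_s\langle V^\sigma\rangle$, and action $a$ offers $F_s^a(\sigma)=p^a_s\langle V^\sigma\rangle$. A *best response* maximizes $U(F^a_s(\sigma)|G_s(\sigma))$. A *personal equilibrium* is a plan in which each $\sigma_s$ is a mixture of best responses. One exists by Kakutani's theorem.

At time $t$ the agent plays a best response $a_t$ to her current expectation $\sigma_t$. She then moves her expectation for the current state towards what happened:

$$\sigma_{t+1,s_t}=\sigma_{t,s_t}+\alpha_t\big([(x_t,s_{t+1})]-\sigma_{t,s_t}\big).\tag{5}$$

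Her expectations for other states do not change.

**Assumption 3** *The numbers $\alpha_t\in(0,1)$ are non-increasing, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^{3/2}<\infty$.*

An example is $\alpha_t=1/(t+2)$. A theory is *stable under learning* if, in every environment, $\sigma_t$ converges with probability 1 to the set of personal equilibria. This is required for all initial conditions and however ties are broken.

## 4. Learning in a Static Environment

Suppose that there is one state and that utility is given by (1). Continuation values then cancel. Each period the agent chooses $F_t$ from a finite menu to maximize $U(\cdot|G_t)$, observes a draw $x_t$, and sets $G_{t+1}=G_t+\alpha_t([x_t]-G_t)$. In this section $\mu$ need not be Lipschitz.

For linear $\mu$ define

$$\Pi(F)=Ex-\frac\Lambda2E|x-x'|,\qquad\Lambda=\frac{\eta(\lambda-1)}{2+\eta(1+\lambda)}\in(0,1),\tag{6}$$

where $x$ and $x'$ are independent draws from $F$. This is rank-dependent utility with weighting function $p-\Lambda p(1-p)$.

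Let $\|F-G\|$ be the $L^2$ distance between distribution functions. If $r,r'$ are further independent draws from $G$, then $2\|F-G\|^2=2E|x-r|-E|x-x'|-E|r-r'|$ (see Székely and Rizzo (2013)). Since $\mu(z)=\eta(1+\lambda)z/2-\eta(\lambda-1)|z|/2$, it follows that

$$U(F|G)=c_0\big(\Pi(F)-\Lambda\|F-G\|^2\big)+\text{terms depending only on }G,\tag{7}$$

where $c_0=1+\eta(1+\lambda)/2$. The agent thus maximizes $\Pi$ less a penalty for departing from her expectations. The function $\Pi$ acts as a potential, as in Monderer and Shapley (1996).

**Theorem 1** *Under Assumption 3, if $\mu$ is linear then with probability 1 $G_t$ converges to a single lottery in the menu, and that lottery is a personal equilibrium.*

Any departure from linearity destroys this result.

**Theorem 2** *Suppose that Assumptions 1 and 3 hold and $\mu$ is not linear. Let $\xi$ be a Lipschitz vector field on $\mathbb R^n$ with flow $\varphi$, let $\Gamma$ be a non-empty compact forward-invariant set, and let $\epsilon>0$. Then there are a finite menu, a function $f$ from payoffs to $\mathbb R^n$ and a number $\rho>0$ with the following property. From every $G_0$, with probability 1, for all large $t$ the expectation $z_t=\int f\,dG_t$ is within $\epsilon$ of $\Gamma$, and*

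$$|z_{t'}-\varphi_\Delta(z_t)|<\epsilon\quad\text{whenever }t'\ge t\text{ and }\Delta=\rho\sum_{j=t}^{t'-1}\alpha_j\le1/\epsilon.\tag{8}$$

*If $\xi$ has no zero in $\Gamma$, the menu can be chosen so that in addition, with probability 1, no limit point of $G_t$ is a personal equilibrium.*

The set $\Gamma$ may be a closed orbit, a torus or a chaotic attractor. Taking it to be a circle shows that learning justifies personal equilibrium on every menu if and only if $\mu$ is linear.

To see why, split $\mu$ into its even and odd parts. The kink in the even part draws the agent towards lotteries close to her reference lottery. A linear odd part merely rescales consumption utility. A non-linear one also pushes her sideways, and the menu can be designed so that the push is in any desired direction. The result is in the spirit of the universality theorems of Smale (1976) and Tao (2017). The use of conjugate pairs of coordinates in the proof has a counterpart in the latter.

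## 5. Learning in a Dynamic Environment

Now consider arbitrary theories and environments. For lotteries $G$ and $H$ write $G_\theta=(1-\theta)G+\theta H$.

**Theorem 3** *Under Assumptions 2 and 3 the following are equivalent.*

*(a) The theory is stable under learning.*

*(b) For all $G$ and $H$, if $U(H|G_\theta)>U(G|G_\theta)$ for every $\theta\in[0,1]$, then $C(H)\ge C(G)$.*

*(c) For each bounded set of outcomes there is $m\in(0,1]$ such that, for all $G$ and $H$ on that set and almost every $\theta$,*

$$\frac{d}{d\theta}C(G_\theta)=m_\theta\big(U(H|G_\theta)-U(G|G_\theta)\big)\quad\text{for some }m_\theta\in[m,1/m].\tag{9}$$

*(d) In every environment, every optimal plan is a personal equilibrium.*

*If these conditions hold, $V^{\sigma_t}$ converges with probability 1. If they fail, there is an environment, with at most two actions in each state, in which from every initial condition the following event has positive probability: the agent's choices cycle for ever and no limit point of $\sigma_t$ is a personal equilibrium.*

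Condition (b) involves only two lotteries and no dynamics. If the agent would choose $H$ over $G$ whichever mixture of them she expected, she must be no worse off with $H$. Condition (c) says that $u(\cdot|G)$ is, up to a positive affine transformation, the local utility function of $C$ at $G$. Personal equilibria are then the plans that satisfy the first-order conditions for maximizing the recursive utility (4). Condition (d) is dynamic consistency.

Sufficiency rests on policy improvement, as in Howard (1960). Under (b), moving expectations towards a best response raises the value of the current state, apart from summable errors. It therefore raises the value of every state, and values cannot rise for ever.

If (b) fails, a choice about which the agent is almost indifferent can have a first-order effect on her welfare once she comes to expect it. This alters her wish to reach that state, and so her choices elsewhere. The proof arranges three such states in a ring, each reacting against the one before. The resulting cycle resembles that in the three-player game of Jordan (1993), although here there is only one agent.

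**Corollary 1** *Under Assumption 3, Examples 1 and 2 are stable under learning. Examples 3 and 4 are not, for any Lipschitz $\mu$ satisfying Assumption 1.*

Theorem 1 therefore does not survive when choices affect future states. In Example 1, by contrast, a personal equilibrium has $E\Phi(y-V(s))\le0$ for every action, so it is an optimal plan. The process (5) then finds the same values as Beggs's version of Q-learning.

One may ask whether Kőszegi-Rabin choice can be rescued by valuing states differently. As in (3), let gains and losses be measured in total payoffs $y=x+\beta v$:

$$u(e|G)=y+\int\mu(y-y')\,dG(e').\tag{10}$$

**Corollary 2** *Suppose that Assumptions 1 and 3 hold, $\mu$ is Lipschitz and $u$ is given by (10). Consider valuations $C$ satisfying Assumption 2 with $C([e])=y$. If $\mu$ is not linear, none makes the theory stable under learning. If $\mu$ is linear, exactly one does, namely $\Pi$ applied to the distribution of $y$.*

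The only stable version of (10) is thus recursive utility with a rank-dependent certainty equivalent, a type of preference used by Epstein and Zin (1990). Its weighting function is determined by (6).

## 6. Extensions

The agent has so far been assumed to know the $p_s^a$ and to solve (4) each period. Neither is essential. Let $\epsilon_t$ be the amount by which the utility of her action falls short of that of a best response to $\sigma_t$.

**Theorem 4** *Under Assumptions 2 and 3 and condition (b), the convergence statements of Theorem 3 hold whenever $E\sum_t\alpha_t\epsilon_t<\infty$. In particular, they hold if the agent uses, in place of $V^{\sigma_t}$, estimates $V_t$ which she revises only in the current state, by $V_{t+1}(s_t)=C(\sigma_{t,s_t}\langle V_t\rangle)$.*

The same condition covers experimentation with probabilities $q_t$ such that $\sum_t\alpha_tq_t<\infty$. It also covers the use of estimated distributions $\hat p_t$ such that $E\sum_t\alpha_t|\hat p_t-p|<\infty$. The cycle in Theorem 3 survives any shortfall that tends to zero uniformly, because the preferences which drive it are strict.

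## 7. Action Choice

Even in the setting of Theorem 1 there are often several personal equilibria. Kőszegi and Rabin (2006) select the *preferred* one, which maximizes $U(F|F)$ among them. Rare mistakes select differently.

Suppose that the agent remembers $N\ge2$ lotteries she has chosen. Each period she forgets one of them, chosen uniformly at random, and takes the average $G$ of the rest as her reference lottery. She then picks $F$ from the menu with probability proportional to $\exp(U(F|G)/\vartheta)$ and remembers it. This is a logit process of the kind studied by Blume (1993).

**Theorem 5** *If $\mu$ is linear, the process has a unique stationary distribution. As $\vartheta\downarrow0$, this concentrates on memories consisting of $N$ copies of a lottery that maximizes $\Pi$ over the menu.*

The function $U(F|F)$ also has the form (6), but with $\eta(\lambda-1)$ in place of $\Lambda$ (Masatlioglu and Raymond (2016)). That coefficient is more than twice $\Lambda$. It can exceed 1, in which case stochastic dominance is violated, whereas $\Pi$ always respects dominance.

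For example, let $\eta=1$ and $\lambda=3$, and offer an even chance of winning $g$ or losing 1. If $1\le g\le2$, both acceptance and refusal are personal equilibria. Acceptance has $U(F|F)=-1$, so the preferred equilibrium is always to refuse. Since $\Pi=(5g-7)/12$, the learner accepts in the long run whenever $g>7/5$.

## 8. Conclusion

Beggs showed that a particular kind of reference-point learning leads to recursive preferences. This paper has given a converse. Adaptive expectations become rational in every environment only if the agent's choices agree, locally, with a single recursive utility. Elsewhere personal equilibrium needs a justification specific to the application.

The negative results are existence theorems. They use specially constructed environments, in which the available lotteries are close together, and they do not say how common cycles are. Preferences over news about consumption at particular future dates, as in Kőszegi and Rabin (2009), lie outside the framework.

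## Appendix

Throughout, $K$ denotes a positive constant which may change from line to line. The history up to and including $a_t$ is denoted by $\mathcal F_t$, and $|\cdot|$ is the Euclidean norm.

Let $\bar\sigma_t$ start at any plan and follow (5) with $p_{s_t}^{a_t}$ in place of the realized experience. It is always a plan. Put $N_t=\sigma_t-\bar\sigma_t$. When $s_t=s$, the realized experience has conditional mean $p_s^{a_t}$, so

$$E\big(|N_{t+1,s}|^2\,\big|\,\mathcal F_t\big)\le(1-\alpha_t)|N_{t,s}|^2+\alpha_t^2.\tag{11}$$

Otherwise $N_{t+1,s}=N_{t,s}$.

**Lemma A1** *Under Assumption 3 the following hold however actions are chosen.*

*(i) Let $f_t\ge0$ be adapted and bounded, with $|f_{t+1}-f_t|\le K\alpha_t$. If $E\sum_t\alpha_tf_t1\{s_t=s\}<\infty$ for some $s$, then $E\sum_t\alpha_tf_t<\infty$ and $f_t\to0$ almost surely.*

*(ii) $E\sum_t\alpha_t|N_t|<\infty$ and $N_t\to0$ almost surely.*

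*Proof.* (i) Start from $\{s\}$ and repeatedly add the states at which every action leads to the current set with positive probability. If this stopped short of $S$, some stationary policy would never leave the complement, contrary to irreducibility. Hence there is $\pi>0$ such that, whatever the agent does, $s$ is visited in any $n=|S|$ consecutive periods with conditional probability at least $\pi$.

For $0\le j<n$ one has $\alpha_tf_t\le\alpha_{t+j}f_{t+j}+K(\alpha_t-\alpha_{t+n}+\alpha_t^2)$. Therefore

$$\pi E\alpha_tf_t\le\sum_{j<n}E\,\alpha_{t+j}f_{t+j}1\{s_{t+j}=s\}+K(\alpha_t-\alpha_{t+n}+\alpha_t^2).$$

Summing over $t$ gives the first claim. As $\sum\alpha_t=\infty$, it follows that $\liminf f_t=0$. For $\epsilon>0$, each sufficiently late passage of $f_t$ from below $\epsilon$ to above $3\epsilon$ adds at least $\epsilon^2/K$ to $\sum\alpha_tf_t$. There are therefore finitely many such passages, and $f_t\to0$.

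(ii) Let $R_t=(|N_{t,s}|^2+\alpha_t)^{1/2}$. If $s_t\ne s$ then $R_{t+1}\le R_t$. If $s_t=s$, (11) gives $E(R_{t+1}^2|\mathcal F_t)\le R_t^2-\alpha_tR_t^2+2\alpha_t^2$. By concavity of the square root,

$$E(R_{t+1}|\mathcal F_t)\le R_t-\alpha_tR_t/2+\alpha_t^{3/2}.$$

Hence $E\sum_t\alpha_tR_t1\{s_t=s\}<\infty$. Apply (i) to $|N_{t,s}|$ for each $s$. ∎

### Proof of Theorem 1

Let $M(G)=\max_F\{\Pi(F)-\Lambda\|F-G\|^2\}$, the maximum being over the menu. By (7), $F_t$ attains it at $G_t$. Also

$$E(\|F_t-G_{t+1}\|^2|\mathcal F_t)\le(1-\alpha_t)\|F_t-G_t\|^2+K\alpha_t^2.$$

Since $F_t$ is still available at $t+1$,

$$E(M(G_{t+1})|\mathcal F_t)\ge M(G_t)+\Lambda\alpha_t\|F_t-G_t\|^2-K\alpha_t^2.$$

As $M$ is bounded, $E\sum_t\alpha_t\|F_t-G_t\|^2<\infty$. Lemma A1(i), applied to $\min_F\|F-G_t\|^2$, shows that the distance from $G_t$ to the menu tends to zero. The menu is finite and the steps vanish, so $G_t$ converges to one of its elements, $F$. This element is chosen infinitely often, since otherwise the sum would diverge. By continuity it maximizes $U(\cdot|F)$. ∎

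### Proof of Theorem 2

Extend (1) bilinearly to signed measures with finite support. On measures of total mass zero it reduces to $B(y,y')=\iint\mu(x-r)\,dy(x)\,dy'(r)$. Let $\Sigma$ and $\Omega$ be the symmetric and antisymmetric parts of $B$. Their kernels are the even and odd parts of $\mu$, denoted by $\mu_e$ and $\mu_o$.

*Step 1: $\Sigma$ is positive definite on subspaces of arbitrarily large dimension, and $\Omega$ has arbitrarily large rank.*

The function $\mu_e$ is differentiable outside a countable set. Choose any number of distinct points $x_i$ whose non-zero differences avoid this set, and put $y_i=[x_i+h]-[x_i]$. Then

$$\Sigma(y_i,y_j)=2\mu_e(x_i-x_j)-\mu_e(x_i-x_j+h)-\mu_e(x_i-x_j-h).$$

This is $o(h)$ if $i\ne j$. If $i=j$ it is at least a positive multiple of $h$ for small $h$, by Assumption 1. The matrix is therefore positive definite for small $h$.

Similarly $\Omega([x+1]-[x],[r+1]-[r])=\psi(x-r)$, where $\psi(z)=2\mu_o(z)-\mu_o(z+1)-\mu_o(z-1)$. On $[0,\infty)$, $\mu_o$ is the average of the increasing concave functions $\mu(z)$ and $-\mu(-z)$. Its unit increments converge, so $\psi(z)\to0$ as $|z|\to\infty$. If $\psi$ vanished at every positive integer, concavity would make $\mu_o$ linear on $[0,\infty)$. Both of the functions it averages would then be linear, which is excluded. So $\psi(z_0)\ne0$ for some $z_0$. For any given size, the matrix $(\psi(z_0+l(i-j)))_{ij}$ is diagonally dominant when $l$ is large.

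*Step 2: a basis.*

Choose a finite set $X$ of payoffs such that, on the space $Y$ of zero-mass measures on $X$, $\Sigma$ is positive definite on a subspace of dimension $2n+1$ and $\Omega$ has rank at least $2n+2$. Let $\bar F$ be uniform on $X$. Utility is strictly increasing in $x$, so there is $e_0\in Y$ with $U(e_0|\bar F)=1$. Let $Y_0=\{y\in Y:U(y|\bar F)=0\}$.

As $Y_0$ has codimension 1, it contains a $2n$-tuple of vectors whose $\Sigma$-matrix is positive definite, and another whose $\Omega$-matrix is non-singular. Along the segment joining the tuples, the determinant of the $\Omega$-matrix is a non-zero polynomial. Some tuple near the first therefore has both properties.

By the normal form for antisymmetric matrices, its span has a $\Sigma$-orthonormal basis $a_1,b_1,\dots,a_n,b_n$ with $\Omega(a_i,b_i)=\omega_i\ne0$ and with all pairings between different indices zero. Put $e_i=a_i$ and $e_i'=a_i/2+b_i/(2\omega_i)$. Then

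$$B(e_i,e_i)=B(e_i,e_i')=1,\qquad B(e_i',e_i)=0,\qquad B(e_i',e_i')=k_i>0.\tag{12}$$

Write $Q(\zeta)=\sum_ik_i\zeta_i^2$.

*Step 3: the menu.*

From now on $K$ and the constants in $O(\cdot)$ do not depend on $\rho$. Let $W\subset\Gamma$ be a finite set within $\rho^4$ of every point of $\Gamma$. For $w\in W$ put

$$F_w=\bar F+\rho^4\sum_i\big(w_ie_i+\rho\xi_i(w)e_i'\big)-\tfrac12\rho^8\big(|w|^2+\rho^2Q(\xi(w))\big)e_0.$$

For small $\rho$ these are lotteries, and they form the menu. The measures $\bar F,e_0,e_i,e_i'$ are linearly independent. There are therefore linear maps $z$ and $\zeta$, from measures on $X$ to $\mathbb R^n$, with

$$z(F_w)=w+\rho\xi(w),\qquad\zeta(F_w)=\xi(w).$$

Take $f(x)=z([x])$. By (12), $\rho^{-8}\big(U(F_w|F_{w'})-U(\bar F|F_{w'})\big)$ equals

$$-\tfrac12|w|^2-\tfrac12\rho^2Q(\xi(w))+w\cdot z(F_{w'})+\rho^2\sum_ik_i\xi_i(w)\zeta_i(F_{w'})+O(\rho^4).$$

Define $D(w,G)=-2\rho^{-8}\big(U(F_w|G)-U(\bar F|G)\big)+|z(G)|^2+\rho^2Q(\zeta(G))$. The agent's choice $w_t$ minimizes $D(\cdot,G_t)$, and

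$$D(w,G)=|w-z(G)|^2+\rho^2Q\big(\xi(w)-\zeta(G)\big)+b(w,G),\tag{13}$$

where $b$ is affine in $G$ and is $O(\rho^4)$ on the convex hull of the menu. By Lemma A1(ii), $G_t$ approaches this hull. So almost surely, for all large $t$, $|b(\cdot,G_t)|\le K\rho^4$ and $|z(G_t)|+|\zeta(G_t)|\le K$.

*Step 4: the chosen point is close to $z_t$.*

Take $t$ large and write $w=w_t$. By forward invariance there is $w'\in W$ within $\rho^4$ of $\varphi_{\rho^2}(w)$, so that $w'=w+\rho^2\xi(w)+O(\rho^4)$. Then

$$0\le D(w',G_t)-D(w,G_t)=2\rho^2(w-z_t)\cdot\xi(w)+O(\rho^4).$$

Hence $(w-z_t)\cdot\xi(w)\ge-K\rho^2$.

Let $M_t=D(w_t,G_t)$. By (13), the derivative of $D(w,\cdot)$ at $G_t$ in the direction $F_w-G_t$ is

$$-2M_t-2\rho(w-z_t)\cdot\xi(w)+O(\rho^4)\le-2M_t+K\rho^3.$$

Now $M_{t+1}\le D(w_t,G_{t+1})$ and $D$ is quadratic in $G$. So for large $t$

$$M_{t+1}\le(1-2\alpha_t)M_t+K\rho^3\alpha_t+\chi_t.$$

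Here $\chi_t$ is $\alpha_t$ times a bounded martingale difference plus $\alpha_t^2$ times a bounded term, with bounds that may depend on $\rho$. Thus $\sum\chi_t$ converges almost surely. The sequence $\tilde M_t=M_t+\sum_{j\ge t}\chi_j$ satisfies $\tilde M_{t+1}\le(1-2\alpha_t)\tilde M_t+\alpha_t(K\rho^3+o(1))$. It follows that $\limsup M_t\le K\rho^3$. By (13), eventually $|w_t-z_t|\le K\rho^{3/2}$.

*Step 5: conclusion.*

For small $\rho$ this places $z_t$ within $\epsilon$ of $\Gamma$. The conditional mean of $z_{t+1}-z_t$ is $\alpha_t(w_t+\rho\xi(w_t)-z_t)$. So eventually

$$z_{t+1}=z_t+\rho\alpha_t\big(\xi(z_t)+O(\sqrt\rho)\big)+\chi_t',$$

where $\sum\chi'_t$ is a convergent martingale. By Gronwall's inequality the distance in (8) is at most $(K\sqrt\rho/\epsilon+o(1))e^{K/\epsilon}$ as $t\to\infty$. This is less than $\epsilon$ if $\rho$ is small.

Finally, any limit point $G$ lies in the hull of the menu and has $\min_wD(w,G)\le K\rho^3$. Every best response $w$ to it is therefore within $K\rho^{3/2}$ of $z(G)$. If $G$ were a personal equilibrium, $z(G)$ would be an average of the points $w+\rho\xi(w)$ over best responses. This would force $|\xi(w)|\le K\sqrt\rho$ for these $w$, which is impossible for small $\rho$ if $\xi$ has no zero in $\Gamma$. ∎

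### Proof of Theorem 3

The first step is to make (b) quantitative.

**Lemma A2** *Suppose that Assumption 2 and (b) hold. For each bounded set of outcomes there are $m\in(0,1]$ and $K$ such that, for all $G,H$ on that set and $\theta\in(0,1]$,*

$$C(G_\theta)-C(G)\ge\theta\min(mA,A/m)-K\theta^2,\qquad A=U(H|G)-U(G|G).\tag{14}$$

*Proof.* Enlarge the set to allow $v$ to change by up to 1. For $|h|\le1$ let $H^h$ be $H$ with $h$ added to each $v$, and let $G^h_\theta=(1-\theta)G+\theta H^h$. Any mixture $M$ of $G$ and $G_\theta^h$ has $d(M,G)\le K\theta$. So for some constant $K_1$

$$U(G^h_\theta|M)-U(G|M)>\theta\big(U(H^h|G)-U(G|G)-K_1\theta\big).$$

By (b), $C(G_\theta^h)\ge C(G)$ whenever the bracket is non-negative.

Put $A'=A-K_1\theta$. Let $K_2\ge k$ be a uniform bound on the Lipschitz constants, on $|A|$ and on $|C(G_\theta)-C(G)|/\theta$. Put $m=k/K_2$.

- If $A'\ge0$, take $h=-A'/K_2$. The bracket is non-negative, so $C(G_\theta)\ge C(G_\theta^h)+k\theta|h|\ge C(G)+\theta mA'$.
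- If $-k\le A'<0$, take $h=-A'/k$. The bracket is again non-negative, so $C(G_\theta)\ge C(G_\theta^h)-K_2\theta h\ge C(G)+\theta A'/m$.
- If $A'<-k$, then $C(G_\theta)-C(G)\ge-K_2\theta\ge\theta A'/m$.

Replacing $A'$ by $A$ costs at most $K_1\theta^2/m$. ∎

**(b) and (c) are equivalent.** The function $\theta\mapsto C(G_\theta)$ is Lipschitz, so (c) gives (b) by integration. Conversely, take an interior point of differentiability and apply (14) to the pairs $(G_\theta,H)$ and $(G_\theta,G)$. This shows that the derivative lies between $mA$ and $A/m$, where now $A=U(H|G_\theta)-U(G|G_\theta)$.

**(b) implies (d).** Let $T_\sigma$ be the operator in (4). Monotonicity and Assumption 2(iii) give two standard facts. If $T_\sigma V\ge V$ then $V^\sigma\ge T_\sigma V$. If $T_\sigma V\ge V-r$ for a number $r\ge0$, then $V^\sigma\ge V-r/(1-\beta)$.

Define the Lipschitz functions

$$A^a_s(\sigma)=U(F_s^a(\sigma)|G_s(\sigma))-U(G_s(\sigma)|G_s(\sigma)),\qquad g_s=\max_aA_s^a.$$

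For a plan, $g_s\ge0$, with equality for all $s$ exactly when the plan is a personal equilibrium. Suppose that a plan $\sigma$ has $g_s(\sigma)>0$, and form $\sigma'$ by moving $\sigma_s$ slightly towards a best response. By (14), $T_{\sigma'}V^\sigma\ge V^\sigma$, strictly at $s$. Hence $V^{\sigma'}(s)>V^\sigma(s)$ and $\sigma$ is not optimal.

**(b) implies (a).** For use in Theorem 4, allow shortfalls $\epsilon_t$ with $E\sum\alpha_t\epsilon_t<\infty$. Write $\bar V_t=V^{\bar\sigma_t}$ and $g_t=g_{s_t}(\bar\sigma_t)$. Then $A^{a_t}_{s_t}(\bar\sigma_t)\ge g_t-K|N_t|-\epsilon_t$. The vector $T_{\bar\sigma_{t+1}}\bar V_t-\bar V_t$ vanishes except at $s_t$. By (14), its value $\Delta_t$ there satisfies

$$\Delta_t\ge m\alpha_tg_t-r_t,\qquad r_t=K\alpha_t(|N_t|+\epsilon_t+\alpha_t).$$

Lemma A1(ii) gives $E\sum r_t<\infty$.

Use the first fact above if $\Delta_t\ge0$. If $\Delta_t<0$ use the second, noting that then $m\alpha_tg_t\le r_t$. In both cases, for every $s$,

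$$\bar V_{t+1}(s)\ge\bar V_t(s)+m\alpha_tg_t1\{s_t=s\}-\frac{2r_t}{1-\beta}.$$

Since $\bar V_t$ is bounded, it converges almost surely, and $E\sum_t\alpha_tg_s(\bar\sigma_t)1\{s_t=s\}<\infty$. By Lemma A1(i), $g_s(\bar\sigma_t)\to0$ for every $s$. Every limit point of $\bar\sigma_t$ is therefore a personal equilibrium. As $N_t\to0$, the same is true of $\sigma_t$, and $V^{\sigma_t}$ converges.

**If (b) fails, so do (a) and (d).** Let $G,H$ violate (b), and put $4\kappa=C(G)-C(H)>0$. The construction uses small numbers $\epsilon$, $q$ and $h$, which will be chosen in that order. The constants $K$ and $k$ do not depend on them.

*Step 1: a direction which affects value but not choice.*

Let $e^0=(0,0)$ and $e^-=(0,-1)$. Put $G'=(1-5q)G+4q[e^0]+q[e^-]$, and define $H'$ likewise. For small $q$, $C(G')-C(H')\ge3\kappa$, and $U(H'|M)>U(G'|M)$ for every mixture $M$ of $G'$ and $H'$. Since $C$ is Lipschitz, there is an interior mixture $L$ at which its two-sided derivative along $G'-H'$ exists and is at least $3\kappa$.

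Put $\nu=G'-H'+b([e^0]-[e^-])$, with $b$ chosen so that $\int u(e|L)\,d\nu(e)=0$. By Assumption 2, $0<b\le K$. The support of $\nu$ lies in that of $L$. Moving probability from $e^-$ to $e^0$ raises $C$, so for small $h$

$$2\kappa\le\frac{C(L+\theta\nu)-C(L)}{\theta}\le K\qquad\text{whenever }0<|\theta|\le h.\tag{15}$$

*Step 2: the environment.*

There are three *decision states* $i$, numbered modulo 3, and three *relay states* $i'$. There is also an *anchor state* $\hat e$ for each outcome $e=(x_e,v_e)$ in the support of $L$. Only decision states offer a choice. Define baseline values

$$V^0(i)=C(L),\qquad V^0(i')=0,\qquad V^0(\hat e)=v_e.$$

Relay $i'$ leads to $i$ for sure. An anchor leads to each relay with probability $q$, and otherwise to itself. Each relay and anchor pays a sure amount, chosen so that (4) holds there at $V^0$. By Assumption 2 and the intermediate value theorem such amounts exist, and they can be taken in a bounded set that does not depend on small $q$.

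In decision state $i$ the actions are $w=\pm1$. With $\gamma=\epsilon/2$, action $w$ yields:

- $(0,(i-1)')$ with probability $q(1-\gamma w)$;
- $(0,j')$ with probability $q$, for each of the other two relays;
- $(0,\hat e^0)$ with probability $(L+hw\nu)(e^0)-q(3-\gamma w)$;
- $(x_e,\hat e)$ with probability $(L+hw\nu)(e)$, for each $e\ne e^0$.

For small $h$ all these probabilities are positive. The two actions therefore have the same support, and every policy gives an irreducible chain. A plan is described by its mean actions $z\in[-1,1]^3$, and it satisfies $\sigma_i\langle V^0\rangle=L+hz_i\nu$.

*Step 3: values.*

Let $V=V^\sigma$ for a plan $\sigma$. Then

$$\max_s|V(s)-V^0(s)|\le Kh,\qquad|V(\hat e)-v_e|\le Kqh,\qquad|V(i)-C(L+hz_i\nu)|\le Kqh.\tag{16}$$

The first bound holds because $T_\sigma$ is a contraction and, by (15), moves $V^0$ by at most $Kh$. For the second, an anchor reaches the relays with probability $3q$, so $|V(\hat e)-v_e|\le\beta|V(\hat e)-v_e|+Kqh$. The third follows from the first two, since a decision state reaches the relays with probability at most $4q$ and otherwise reaches an anchor.

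Fix a $K$ valid in (15) and (16). Take $\epsilon=\min(10^{-3},\kappa/(2K))$, and take $q$ so small that $Kq\le\kappa\epsilon\min(1,k/2)$. If $z_i\ge\epsilon$, then $V(i)-C(L)\ge\kappa\epsilon h$. Hence $V(i')\ge k\kappa\epsilon h$, and

$$V(i')-V(\hat e^0)\ge k\kappa\epsilon h/2.$$

If $z_i\le-\epsilon$, the same holds with all signs reversed.

*Step 4: choices.*

In state $i$, with reference lottery $G_i$, the utility of action $+1$ less that of action $-1$ is

$$2h\sum_e\nu(e)\,u\big(x_e,V(\hat e)\,|\,G_i\big)-2\gamma q\Big(u\big(0,V((i-1)')\,|\,G_i\big)-u\big(0,V(\hat e^0)\,|\,G_i\big)\Big).$$

The first term is $O(h^2)$, by (16), the bound $d(G_i,L)\le Kh$ and the choice of $b$. If $|z_{i-1}|\ge\epsilon$, the second term, with its minus sign, has the sign of $-z_{i-1}$ and size at least $\gamma qk^2\kappa\epsilon h$. Fix $h$ so small that it dominates. By compactness there is $\delta>0$ such that, for any expectation within $\delta$ of the plan $z$,

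$$|z_{i-1}|\ge\epsilon\ \Longrightarrow\ \text{the unique best response in state }i\text{ is }-\operatorname{sign}z_{i-1}.\tag{17}$$

If a personal equilibrium had some $|z_i|\ge\epsilon$, applying (17) three times would give $z_i=-\operatorname{sign}z_i$, which is impossible. So every personal equilibrium has $\max_i|z_i|<\epsilon$. By (15) and (16) it has $V(1)<C(L)+\kappa h$. The plan $z=(1,1,1)$ has $V(1)>C(L)+\kappa h$. Thus no optimal plan is a personal equilibrium, and (d) fails.

*Step 5: an event of positive probability.*

Let $\sigma^*$ be the plan $(1,-1,1)$. If the agent were made to follow it, Lemma A1(ii) would give $\sigma_t\to\sigma^*$. Both actions have the same support, and $\sigma_t$ depends only on experiences. So under her actual behavior, for every large $T$, there is a history of positive probability with $|\sigma_T-\sigma^*|<\delta/4$. Condition on it and restart $\bar\sigma$ at $\bar\sigma_T=\sigma^*$. Let $z(t)$ describe $\bar\sigma_t$.

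By (11), $|N_t|^2+\sum_{j\ge t}\alpha_j^2$ is a non-negative supermartingale. For large $T$, the maximal inequality shows that with probability at least $3/4$, $|N_t|<\delta$ for all $t\ge T$. On this event choices obey (17) with $z=z(t)$.

Put $\ell_j=-\log(1-\alpha_j)$ and define clocks

$$\tau_i(t)=\sum_{T\le j<t}\ell_j1\{s_j=i\},\qquad\tau(t)=q\sum_{T\le j<t}\ell_j1\{s_{j-2}\text{ is not a relay}\}.$$

One has $s_j=i$ exactly when $s_{j-1}=i'$. Given $\mathcal F_{j-2}$, this has probability zero if $s_{j-2}$ is a relay, and probability within $\gamma q$ of $q$ otherwise. So, apart from two initial terms of size at most $\ell_T$, $\tau_i-\tau$ is the sum of two parts. One is a martingale with variance at most $\sum_{j\ge T}\ell_j^2$. The other has increments at most $\gamma$ times those of $\tau$ in absolute value. For large $T$, Doob's inequality shows that with probability at least $3/4$

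$$|\Delta\tau_i-\Delta\tau|\le\epsilon\quad\text{for all }i,\text{ over every interval after }T\text{ with }\Delta\tau\le1.\tag{18}$$

Take $T$ large enough that each step of $\tau$ is at most $\epsilon$. Relays are never visited in consecutive periods, so $\tau(t)\to\infty$, and by (18) each $\tau_i(t)\to\infty$. The two events occur together with conditional probability at least $1/2$. Assume from now on that they do.

*Step 6: the cycle.*

Over any interval, $1\pm z_i$ ends at no less than $e^{-\Delta\tau_i}$ times its initial value. Equality holds if action $\mp1$ is always taken in state $i$.

Suppose that $z_1\ge1/6$ and $z_2\le-1/6$ at time $t_0$, as is true at $T$. While $z_3\le-\epsilon$, the actions are $(+1,-1,+1)$. These inequalities then persist and $z_3$ rises. Let $t_1\ge t_0$ be the first time that $z_3>-\epsilon$, and put $r(t)=\tau(t)-\tau(t_1)$. Let $t_2$ be the first time that $r>\log(7/6)-2\epsilon$, and $t_3$ the first time that $r\ge\log(5/4)$.

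For $t_1\le t<t_2$, (18) gives $1+z_1\ge\frac76e^{-r-\epsilon}\ge1+\epsilon$. The action in state 2 is therefore $-1$, so $z_2$ does not rise and $1+z_2(t_2)\le\frac57e^{3\epsilon}$. For $t_2\le t\le t_3$, whatever actions are taken,

$$1-z_2\ge\Big(2-\tfrac57e^{3\epsilon}\Big)\tfrac{14}{15}e^{-4\epsilon}>\tfrac76.$$

Hence $z_2\le-1/6$ throughout $[t_0,t_3]$, and the action in state 3 is always $+1$. Consequently

$$1-z_3(t_3)\le(1+\epsilon)\tfrac45e^{\epsilon}<\tfrac56.$$

At $t_3>t_0$ one therefore has $z_2\le-1/6$ and $z_3\ge1/6$. This is the starting configuration with the indices advanced and the signs reversed. As (17) is invariant under these changes, the argument repeats indefinitely. Each $z_i$ is at least $1/6$ infinitely often and at most $-1/6$ infinitely often, and $\max_i|z_i|\ge1/6$ at all times. Since $N_t\to0$, Step 4 shows that no limit point of $\sigma_t$ is a personal equilibrium. So (a) fails. ∎

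### Proof of Corollary 1

In Example 1, $U(H|G)>U(G|G)=0$ implies $C(H)>C(G)$. In Example 2, $C(H)\ge U(H|G)$ and $C(G)=U(G|G)$. So (b) holds in both.

For Examples 3 and 4 choose $h>0$ with $\mu(h)+\mu(-h)<0$, and set $v=0$ in all outcomes. Let $G$ pay 0 for sure. Let $H$ pay $h$ with probability $q$ and $-h$ otherwise. Then $U(H|G)$ is strictly increasing in $q$ and vanishes at some $q_0\in(1/2,1)$. For $q>1/2$, the right derivative of $C(G_\theta)$ at $\theta=0$ is

$$U(H|G)+q\mu(-h)+(1-q)\mu(h)\qquad\text{or}\qquad U(H|G)-(2q-1)h\,\mu'(0-)$$

in Examples 3 and 4 respectively. Both expressions are negative at $q_0$. For $q$ slightly larger they remain negative, while $U(H|G)>0=U(G|G)$. By continuity the pair $(G,G_\theta)$ violates (b) for small $\theta$. ∎

### Proof of Corollary 2

With one state, choices under (10) do not depend on $C$ and are those of Section 4. The first claim therefore follows from Theorem 2.

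Let $\mu$ be linear. The weighting function of $\Pi$ has slope between $1-\Lambda$ and $1+\Lambda$, so $(u,\Pi)$ satisfies Assumption 2. Differentiating (7) at $F=G_\theta$ gives

$$U(H|G_\theta)-U(G|G_\theta)=c_0\frac d{d\theta}\Pi(G_\theta).$$

So (c) holds for $C=\Pi$.

Suppose that (c) also holds for another $C$. Since $\Pi$ is quadratic, integrating (9) shows that on any fixed finite set of outcomes

$$|C(H)-C(G)|\le K\big(|\Pi(H)-\Pi(G)|+|H-G|^2\big).$$

Hence $C$ is constant along any Lipschitz path of lotteries on that set along which $\Pi$ is constant.

Given $G$, let $H=[(\Pi(G),0)]$. As $\Pi$ is convex in probabilities, $\Pi(G_\theta)\le\Pi(G)$. Fix an outcome whose $y$ exceeds all those in $G$ and $H$. Mixing it into $G_\theta$ raises $\Pi$ at a rate bounded away from zero. So there is a unique weight, Lipschitz in $\theta$ and zero at both ends, which restores $\Pi$ to $\Pi(G)$. This gives a path of the required kind from $G$ to $H$. Therefore $C(G)=C(H)=\Pi(G)$. ∎

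### Proof of Theorem 4

The first statement was proved with Theorem 3. For the second, the estimates $V_t$ are bounded, by contraction. Let $D_t=\max_s|V_t(s)-V^{\sigma_t}(s)|$, so that $\epsilon_t\le KD_t$.

During the $n=|S|^2$ periods starting at $t$, expectations move by at most $K\alpha_t$. Measure errors in this block relative to $V^{\sigma_t}$. Each revision leaves an error in the revised state of at most $\beta$ times the largest current error, plus $K\alpha_t$. So $D_{t+n}\le D_t+K\alpha_t$ always, and $D_{t+n}\le\beta D_t+K\alpha_t$ if every state is visited. By the proof of Lemma A1, the latter event has conditional probability bounded away from zero.

Hence $ED_{t+n}\le\beta'ED_t+K\alpha_t$ for some $\beta'<1$. Multiplying by $\alpha_{t+n}\le\alpha_t$ and summing gives $E\sum\alpha_tD_t<\infty$. ∎

### Proof of Theorem 5

The process is a finite irreducible chain. Consider the distribution on memories $(F_1,\dots,F_N)$ proportional to

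$$\exp\Big\{\frac{c_0}\vartheta\Big(\sum_i\Pi(F_i)-\frac\Lambda{N-1}\sum_{i<j}\|F_i-F_j\|^2\Big)\Big\}.$$

Since $U$ is linear in the reference lottery, (7) shows that the conditional distribution of $F_i$ given the rest is exactly the agent's choice rule. The distribution is therefore stationary. As $\vartheta\downarrow0$ it concentrates on the maximizers of the exponent. These are the memories in which all the $F_i$ are equal and maximize $\Pi$. ∎
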